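\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[corollary]{Proposition}

\title{Consistency of the Maximum-Norm Dependence Measure\\ via a Volume Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof that the Kac independence measure of Daniu\v{s}is, Juneja, Kuzma and Marcinkevi\v{c}ius can be estimated consistently, for every distribution and in every dimension. The original proof quotes its difficult step, the Cs\"{o}rg\H{o}--Totik theorem: the empirical characteristic function converges uniformly, almost surely, on balls of subexponential radius. We prove this theorem with no truncation, no covering of the ball, and no appeal to the strong law of large numbers. The frequencies at which the estimate is inaccurate form a set of vanishing volume. Every frequency is therefore a difference of two accurate ones, one of them near the origin, and for characteristic functions this forces accuracy everywhere. We also treat the smoothed estimator and the basic properties of the measure.
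\end{abstract}

\section{Introduction}

Two random vectors are independent exactly when their joint characteristic function factorizes, so a norm of the factorization error can serve as a measure of dependence. \citet{Dan22} chose the supremum norm, and named the result the Kac independence measure (KacIM). They later developed it as the uniform Fourier dependence measure \citep{Dan25}.

Their main theoretical result is strong consistency \citep[Corollary~2]{Dan22}: the empirical factorization error, maximized over a growing ball of radius $T_n=e^{o(n)}$, converges almost surely to KacIM. No assumption is made on the distribution of the data. The result follows by triangle inequalities from a theorem of \citet{CT83}, which holds all of the difficulty. A simpler proof must therefore be a simpler proof of that theorem, and this is our contribution.

Section~\ref{sec:previous} reviews the known arguments and records the two elementary inequalities that we use. Section~\ref{sec:proof} gives the proofs, with statements numbered as in \citet{Dan22}. The new argument is the proof of Theorem~\ref{thm:ecf}, and the main result is Corollary~\ref{cor:direct}. Section~\ref{sec:examples} shows by examples why some hypotheses left unstated in the original must be spelled out. Section~\ref{sec:conclusion} concludes.

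\section{Previous work}
\label{sec:previous}

Weighted $L^2$ norms of the factorization error were studied by \citet{Feu93} and \citet{SRB07}. The supremum norm calls for uniform convergence of the empirical characteristic function, whose study goes back to \citet{FM77}. \citet{CT83} obtained it for all distributions on balls of radius $e^{o(n)}$, and showed that faster growth is impossible in general; see also \citet{Ush99}. Rates under moment assumptions are known both in statistics \citep{NR09} and for random Fourier features \citep{RR07,SuS15,SS15}.

\subsection{Characteristic-function-based tools}

Let $Z=(X,Y)$ be a random vector in $\R^d=\R^{d_X}\times\R^{d_Y}$, and let $z_j=(x_j,y_j)$, $j\ge1$, be independent copies of it. For $\gamma=(\alpha,\beta)\in\R^d$, the characteristic function (CF) and the empirical characteristic function (ECF) are
\[
\phi(\gamma):=\E e^{i\gamma^TZ},\qquad
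\phi_n(\gamma):=\frac1n\sum_{j=1}^n e^{i\gamma^Tz_j}.
\]
For every sample, $\phi_n$ is itself a CF, that of the empirical distribution. We write $\|f\|_\infty^T:=\sup_{\|\gamma\|<T}|f(\gamma)|$, omit the superscript when $T=\infty$, and denote Lebesgue measure by $\vol$.

\textbf{Increments.} If $f$ is the CF of a random vector $V$, the Cauchy--Schwarz inequality gives the classical bound
\begin{equation}
\label{eq:increment}
|f(\gamma+u)-f(\gamma)|^2\le \E|e^{iu^TV}-1|^2=2\operatorname{Re}(1-f(u))\le 2|1-f(u)|.
\end{equation}

\textbf{A single frequency.} The inequality of \citet{Hoe63} states that the mean of $n$ independent variables with values in $[-1,1]$ differs from its expectation by more than $s>0$ with probability at most $2e^{-ns^2/2}$. Applying it to real and imaginary parts with $s=\epsilon/\sqrt2$, we get, for each fixed $\gamma$,
\begin{equation}
\label{eq:hoeffding}
\mathbb{P}\big(|\phi_n(\gamma)-\phi(\gamma)|>\epsilon\big)\le 4e^{-n\epsilon^2/4}.
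\end{equation}

\textbf{Motivation and relation to earlier arguments.} The classical proof applies a bound like \eqref{eq:hoeffding} on a grid, and needs a second probabilistic argument to control $\phi_n$ between grid points. However, by \eqref{eq:increment}, all increments of $\phi_n$ with step $u$ are controlled by the single value $\phi_n(u)$. So \eqref{eq:hoeffding} can do both jobs, provided that we are free to choose the step.

We obtain this freedom from the overlapping-translates argument of \citet{Ste20}, familiar from proofs that measurable homomorphisms are continuous. The idea of bounding a random trigonometric sum by integrating over its argument goes back at least to \citet{SZ54}, who combine it with a derivative bound that is unavailable here. We are not aware of an earlier proof of the Cs\"{o}rg\H{o}--Totik theorem along these lines.

\section{Proposed proof}
\label{sec:proof}

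For a CF $f$ on $\R^d$, define its factorization error by $Df(\alpha,\beta):=f(\alpha,\beta)-f(\alpha,0)f(0,\beta)$. KacIM is
\[
\kappa(X,Y):=\|\Delta\|_\infty,\qquad \Delta:=D\phi .
\]
We first record its basic properties, for completeness. The arguments are standard, and the consistency proofs do not use them.

\begin{proposition}
\label{prop:properties}
\leavevmode
\begin{enumerate}
\item $0\le\kappa(X,Y)\le1$.
\item $\kappa(X,Y)$ vanishes exactly when $X$ and $Y$ are independent.
\item Let $X,Y$ be nonconstant, centered and jointly Gaussian. Let $(a,b)$ be a first canonical pair, so that $a^TX$ and $b^TY$ have unit variance and the largest possible correlation $\rho$. Then
\[
\kappa(X,Y)=\sup_{s\ge0}|\Delta(\sqrt s\,a,-\sqrt s\,b)|=\sup_{s\ge0}e^{-s}(e^{\rho s}-1).
\]
This equals $\rho(1-\rho)^{(1-\rho)/\rho}$ for $0<\rho<1$, and $\rho$ for $\rho\in\{0,1\}$.
\end{enumerate}
\end{proposition}

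\begin{proof}
\textit{1.} The number $\Delta(\alpha,\beta)$ is the covariance of two variables of modulus one, so Cauchy--Schwarz bounds its modulus by $1$.

\textit{2.} The function $\Delta$ is the Fourier transform of $\mu:=P_{X,Y}-P_X\otimes P_Y$, so $\mu=0$ implies $\Delta=0$. Conversely, every smooth compactly supported $g$ has the form $g(z)=\int G(\gamma)e^{i\gamma^Tz}\,d\gamma$ with $G$ integrable. If $\Delta=0$, then $\int g\,d\mu=\int G\Delta\,d\gamma=0$ for all such $g$, so $\mu=0$.

\textit{3.} Put $s=\frac12(\operatorname{Var}\alpha^TX+\operatorname{Var}\beta^TY)$ and $c=\operatorname{Cov}(\alpha^TX,\beta^TY)$. The definition of $\rho$ and the arithmetic--geometric mean inequality give $|c|\le\rho s$. Hence
\[
|\Delta(\alpha,\beta)|=e^{-s}|e^{-c}-1|\le e^{-s}(e^{\rho s}-1),
\]
with equality at $(\sqrt s\,a,-\sqrt s\,b)$. For $0<\rho<1$ the right side is largest when $e^{\rho s}=1/(1-\rho)$. The cases $\rho=0$ and $\rho=1$ are immediate.
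\end{proof}

\subsection{Estimation}

\textbf{Direct estimator.} Given a radius $T_n>0$, this is $\|\Delta_n\|_\infty^{T_n}$, where $\Delta_n:=D\phi_n$.

\textbf{Smoothed estimator.} Given a CF $\xi$ on $\R^d$ and a bandwidth $h_n>0$, put $\xi_n(\gamma):=\xi(h_n\gamma)$. The smoothed ECF is $\widetilde\phi_n:=\xi_n\phi_n$, and the estimator is $\widetilde\kappa_n:=\|D\widetilde\phi_n\|_\infty$.

CFs are bounded by $1$ in modulus, and a centered ball containing $(\alpha,\beta)$ also contains $(\alpha,0)$ and $(0,\beta)$. Therefore any two CFs $f,g$ satisfy
\begin{equation}
\label{eq:three}
\|Df-Dg\|_\infty^T\le3\|f-g\|_\infty^T,\qquad 0<T\le\infty.
\end{equation}

\subsection{Estimator consistency}

\textbf{Direct estimator.} We start with the theorem of \citet{CT83}.

\begin{theorem}
\label{thm:ecf}
Let $Z$ have any distribution on $\R^d$, and let $(\log T_n)/n\to0$. Then $\|\phi_n-\phi\|_\infty^{T_n}\to0$ almost surely.
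\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$, and define
\[
B_n:=\{\gamma:\|\gamma\|<T_n+1,\ |\phi_n(\gamma)-\phi(\gamma)|>\epsilon\},\qquad
U:=\{u:\|u\|<1,\ |1-\phi(u)|<\epsilon\}.
\]
The set $U$ is open and contains $0$, so $\vol(U)>0$. By Tonelli's theorem and \eqref{eq:hoeffding},
\[
\E\sum_n\vol(B_n)\le\sum_n(2T_n+2)^d\cdot4e^{-n\epsilon^2/4}<\infty .
\]
Hence, almost surely, $2\vol(B_n)<\vol(U)$ for all large $n$.

Take such an $n$ and any $\gamma$ with $\|\gamma\|<T_n$. The sets $B_n$ and $B_n-\gamma$ are too small to cover $U$, so there is $u\in U$ with $u\notin B_n$ and $\gamma+u\notin B_n$. Both points have norm less than $T_n+1$, so $|\phi_n-\phi|\le\epsilon$ at both. In particular $|1-\phi_n(u)|\le2\epsilon$. Applying \eqref{eq:increment} to $\phi_n$ and to $\phi$, we obtain
\begin{align*}
|\phi_n(\gamma)-\phi(\gamma)|
&\le|\phi_n(\gamma)-\phi_n(\gamma+u)|+|\phi_n(\gamma+u)-\phi(\gamma+u)|+|\phi(\gamma+u)-\phi(\gamma)|\\
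&\le\sqrt{4\epsilon}+\epsilon+\sqrt{2\epsilon}\le5\sqrt\epsilon .
\end{align*}
Letting $\epsilon$ run through $1/2,1/3,\dots$ completes the proof.
\end{proof}

The main result of \citet{Dan22} follows. The condition $T_n\to\infty$ is used tacitly in their proof.

\begin{corollary}
\label{cor:direct}
Let $(X,Y)$ have any distribution. If $T_n\to\infty$ and $(\log T_n)/n\to0$, then $\|\Delta_n\|_\infty^{T_n}\to\kappa(X,Y)$ almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:three} and Theorem~\ref{thm:ecf}, $\|\Delta_n-\Delta\|_\infty^{T_n}\to0$ almost surely. Since $T_n\to\infty$, also $\|\Delta\|_\infty^{T_n}\to\|\Delta\|_\infty$.
\end{proof}

\textbf{Smoothed estimator.} Here we assume that $\xi$ vanishes at infinity. By the Riemann--Lebesgue lemma, this holds whenever the smoothing distribution has a density. The next statement is a corrected form of Theorem~2 of \citet{Dan22}, which they adapt from a one-dimensional result credited to Lebedeva et al.\ (2007).

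\begin{theorem}
\label{thm:smooth}
Let $\xi$ vanish at infinity, $h_n\to0$ and $(\log h_n)/n\to0$. Then $\|\widetilde\phi_n-\xi_n\phi\|_\infty\to0$ almost surely. If $\phi$ also vanishes at infinity, then $\|\widetilde\phi_n-\phi\|_\infty\to0$ almost surely.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ecf} applies with $T_n=n/h_n$, and gives
\[
\|\xi_n(\phi_n-\phi)\|_\infty\le\|\phi_n-\phi\|_\infty^{T_n}+2\sup_{\|\gamma\|\ge n}|\xi(\gamma)|\to0
\]
almost surely. If $\phi$ vanishes at infinity, then $\|(\xi_n-1)\phi\|_\infty\to0$, because $|\xi_n|\le1$ and $\xi_n\to1$ uniformly on bounded sets.
\end{proof}

\begin{corollary}
\label{cor:smooth}
Let $\xi$ vanish at infinity, $h_n\to0$ and $(\log h_n)/n\to0$. Then $\widetilde\kappa_n\to\kappa(X,Y)$ almost surely in each of the following cases:
\begin{enumerate}
\item $\xi(\alpha,\beta)=\xi(\alpha,0)\xi(0,\beta)$, as for the standard Gaussian, and $(X,Y)$ has any distribution;
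\item $\phi$ vanishes at infinity.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $D(\xi_n\phi)=\xi_n\Delta$, so \eqref{eq:three} and Theorem~\ref{thm:smooth} give $\widetilde\kappa_n-\|\xi_n\Delta\|_\infty\to0$ almost surely. Moreover $\|\xi_n\Delta\|_\infty\to\|\Delta\|_\infty$, since $|\xi_n|\le1$ and $\xi_n\to1$ pointwise. In the second case $|\widetilde\kappa_n-\kappa(X,Y)|\le3\|\widetilde\phi_n-\phi\|_\infty\to0$ almost surely.
\end{proof}

\subsection{Comparison to the related proofs}

\textbf{Truncation and covering.} The classical proof of Theorem~\ref{thm:ecf} cuts the observations off at a radius $K$, and splits $\phi_n-\phi$ into a truncated part and two tails. It controls the empirical tail by the strong law of large numbers. It then proves a Lipschitz bound for the truncated part, covers the ball by cubes whose size depends on $K$, $\epsilon$ and $d$, and sums an exponential bound over their centers. The truncation can be repackaged as the strong law for $\min(2,\delta\|z_j\|)$, but a grid and two separate probabilistic estimates remain.

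Our proof keeps the exponential bound, and sums it by one application of Tonelli's theorem. The truncation, the tail estimates, the strong law, the Lipschitz bound and the covering are replaced by \eqref{eq:increment} and the choice of one point $u$. The sizes of the observations never appear, so heavy tails need no separate treatment.

\textbf{Random Fourier features.} \citet{RR07} and \citet{SuS15} combine a net with a bound on a random Lipschitz constant. \citet{SS15} use McDiarmid's inequality, symmetrization and Dudley's entropy bound. These results give rates, but they assume a finite second moment, so they do not cover all the distributions in Theorem~\ref{thm:ecf}.

\section{Examples}
\label{sec:examples}

Our statements contain a few hypotheses that are not written in \citet{Dan22}. The following examples, all with $d_X=d_Y=1$, show that the statements are false if these are simply omitted.

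\paragraph{The radius must grow.} Let $X=Y$ be uniform on $\{-1,1\}$. Then $\Delta(\alpha,\beta)=-\sin\alpha\sin\beta$ and $\kappa(X,Y)=1$. With $T_n\equiv1$, the direct estimator converges to $\|\Delta\|_\infty^1\le\sin^21<1$.

\paragraph{Smoothing can create dependence.} Let $X=Y=0$, and let $\xi$ be the CF of a centered Gaussian pair with correlation $1/2$. Then $\widetilde\phi_n=\xi_n$, so Proposition~\ref{prop:properties} gives $\widetilde\kappa_n=1/4$ for all $n$, whereas $\kappa(X,Y)=0$. Thus Corollary~\ref{cor:smooth} can fail outside its two cases. Here also $\|\widetilde\phi_n-\phi\|_\infty=1$, so the second assertion of Theorem~\ref{thm:smooth} does not extend to every $\phi$.

\paragraph{An atomless smoothing distribution is not enough.} The original asks for a ``continuous'' smoothing distribution. We cover all those with a density, and the word cannot be read as merely atomless. Let $\eta$ be the CF of the atomless variable $V=\sum_{k\ge1}b_k2^{-k^2}$, where the $b_k$ are independent fair bits. Since $2^{m^2}V$ lies within $4^{-m}$ of an integer, $\eta(2\pi2^{m^2})\to1$. Take $\xi(\alpha,\beta)=\eta(\alpha)\eta(\beta)$ and $h_n=1/n$. Let $X,Y$ be independent and uniform on $[0,1]$, so that $\kappa(X,Y)=0$.

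Fix an even $n$, and put $t_m=2\pi n2^{m^2}$. The fractional parts of $nx_j$ and $ny_j$, $j\le n$, are independent and uniform. Given $L\ge1$, consider the event that their binary digits in positions $m^2+1,\dots,m^2+L$ read $10\dots0$ for all odd $j$ and $00\dots0$ for all even $j$. For $m\ge L$ these events are independent and have probability $2^{-2nL}$. So almost surely, for every $L$, infinitely many of them occur. Along a suitable sequence of $m$, both $e^{it_mx_j}$ and $e^{it_my_j}$ therefore tend to $(-1)^j$ for each $j\le n$. Along it $\Delta_n(t_m,t_m)\to1$ and $\xi_n(t_m,t_m)\to1$. Hence $\widetilde\kappa_n=\|\xi_n\Delta_n\|_\infty\ge1$ almost surely, for every even $n$.

\section{Conclusion}
\label{sec:conclusion}

\textbf{Results.} We proved strong consistency of the direct KacIM estimator for all distributions, all dimensions and all subexponential radii tending to infinity, including the Cs\"{o}rg\H{o}--Totik theorem on which it rests. The only probabilistic estimate used is Hoeffding's inequality at a single frequency. Consistency of the smoothed estimator follows from the same theorem, under the corrected hypotheses of Corollary~\ref{cor:smooth}.

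\textbf{Limitations.} Theorem~\ref{thm:ecf} and Corollary~\ref{cor:direct} are known results, and only the proof is offered as new. The square root in \eqref{eq:increment} costs nothing for consistency, but the argument as written does not recover the sharp rates known under moment assumptions.

\textbf{Future work.} The proof rests on positive definiteness and on translation invariance of the measure on frequencies. It may therefore be useful for dependence measures on other groups, where a convenient grid or derivative is not at hand.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Cs\"{o}rg\H{o} and Totik(1983)]{CT83}
Cs\"{o}rg\H{o}, S. and Totik, V. (1983). On how long interval is the empirical characteristic function uniformly consistent? \emph{Acta Sci. Math. (Szeged)}, 45:141--149.

\bibitem[Daniu\v{s}is et~al.(2022)]{Dan22}
Daniu\v{s}is, P., Juneja, S., Kuzma, L., and Marcinkevi\v{c}ius, V. (2022). Measuring statistical dependencies via maximum norm and characteristic functions. arXiv:2208.07934.

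\bibitem[Daniu\v{s}is et~al.(2025)]{Dan25}
Daniu\v{s}is, P., Juneja, S., Kuzma, L., and Marcinkevi\v{c}ius, V. (2025). Measuring statistical dependence via characteristic function IPM. \emph{Entropy}, 27(12):1254.

\bibitem[Feuerverger(1993)]{Feu93}
Feuerverger, A. (1993). A consistent test for bivariate dependence. \emph{Int. Stat. Rev.}, 61(3):419--433.

\bibitem[Feuerverger and Mureika(1977)]{FM77}
Feuerverger, A. and Mureika, R.~A. (1977). The empirical characteristic function and its applications. \emph{Ann. Statist.}, 5(1):88--97.

\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem[Neumann and Rei\ss{}(2009)]{NR09}
Neumann, M.~H. and Rei\ss{}, M. (2009). Nonparametric estimation for L\'{e}vy processes from low-frequency observations. \emph{Bernoulli}, 15(1):223--248.

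\bibitem[Rahimi and Recht(2007)]{RR07}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}.

\bibitem[Salem and Zygmund(1954)]{SZ54}
Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301.

\bibitem[Sriperumbudur and Szab\'{o}(2015)]{SS15}
Sriperumbudur, B.~K. and Szab\'{o}, Z. (2015). Optimal rates for random Fourier features. arXiv:1506.02155.

\bibitem[Steinhaus(1920)]{Ste20}
Steinhaus, H. (1920). Sur les distances des points dans les ensembles de mesure positive. \emph{Fund. Math.}, 1:93--104.

\bibitem[Sutherland and Schneider(2015)]{SuS15}
Sutherland, D.~J. and Schneider, J. (2015). On the error of random Fourier features. arXiv:1506.02785.

\bibitem[Sz\'{e}kely et~al.(2007)]{SRB07}
Sz\'{e}kely, G.~J., Rizzo, M.~L., and Bakirov, N.~K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35(6):2769--2794.

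\bibitem[Ushakov(1999)]{Ush99}
Ushakov, N.~G. (1999). \emph{Selected Topics in Characteristic Functions}. VSP, Utrecht.

\end{thebibliography}}

\end{document}
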